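# Lower Bounds for Linear Algebraic Datalog Evaluation without Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato (2017) evaluates a linear Datalog program over $N$ constants by solving linear matrix equations and reading the least model off the nonzero entries. For tail recursive programs, elimination does this in $O(N^3)$ operations using only $+$, $\times$ and $x^*=1/(1-x)$ on nonnegative numbers, so no zero arises by cancellation. We ask how far such algorithms extend, and prove unconditional lower bounds for circuits over these three operations with nonnegative real inputs.

Solving one discrete Sylvester equation exactly needs $\Omega(N^4)$ operations, although $O(N^3)$ suffice with subtraction. This is tight when one coefficient is triangular, and the lower bound also holds for the same generation program. An equation with two two-sided recursive terms needs $\Omega(N^5)$ operations, and one binary clause that is not a chain needs $\Theta(N^6)$. Among recursive layers with no repeated input relation and no copy clause, cubic circuits exist exactly for those that are tail recursive up to transposition. The lower bounds hold even if the circuit only has to tell which entries of the least solution are finite.

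## 1 Introduction

There are two kinds of direct solver for linear equations with nonnegative coefficients. The first eliminates unknowns, as Warshall's and Kleene's algorithms do. It only adds, multiplies and sums geometric series. The second changes basis, as the Bartels–Stewart algorithm for Sylvester equations does, and relies on positive and negative quantities cancelling.

The difference matters for the linear algebraic approach to Datalog of Sato (2017), which declares an atom true when its entry in the solution is positive. Relative rounding errors do not change the zero pattern produced by a solver of the first kind, as long as nothing underflows or diverges. The second kind gives no such guarantee.

Sato obtains $O(N^3)$ time for tail recursive programs by matrix inversion, which can be done by elimination. For his transposed and two-sided examples he obtains $O(N^3)$ time from a Sylvester solver, against $O(N^4)$ for tabled evaluation. For mutually recursive Sylvester equations he has only the $O(N^6)$ cost of the vectorized system, and leaves its improvement open.

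In this paper we show that solvers of the first kind cannot reach cubic cost in these further cases. We model them as circuits over $+$, $\times$ and $x^*=1/(1-x)$ with arbitrary nonnegative constants, and obtain the following bounds on their size.

| Equation | Lower bound | Upper bound |
|---|---|---|
| $X=C+AX$ | $\Omega(N^3)$ | $O(N^3)$ |
| $X=C+AXB$, $B$ triangular | $\Omega(N^4)$ | $O(N^4)$ |
| $X=C+AXB$; $\;X=R+RX^T$; $\;X=I+RXR^T$ | $\Omega(N^4)$ | $O(N^6)$ |
| $X=C+A_0XB_0^T+A_1XB_1^T$ | $\Omega(N^5)$ | $O(N^6)$ |
| one binary clause that is not a chain (Section 7.2) | $\Omega(N^6)$ | $O(N^6)$ |

The upper bounds are ordinary elimination. The contribution is the supercubic lower bounds, together with a dichotomy: for recursive layers with no repeated input relation and no copy clause, Sato's tail recursive class is, up to transposition, exactly the cubic case.

These are bounds on solving the equations directly for nonnegative real inputs. They are not bounds on computing the least Herbrand model, or on iterating to a tolerance. Indeed, the first $k$ terms of the series solution of a discrete Sylvester equation can be summed with $O(N^3\log k)$ additions and multiplications (Smith 1968). So no truncation of polynomial degree is hard, and our proofs work instead with the poles of the solution.

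After a preliminary section, Section 3 replaces a circuit by a finite sum of terms. Section 4 proves the main estimate. Section 5 applies it to the Sylvester equation, and Section 6 proves the dichotomy. Section 7 gives the bounds $N^5$ and $N^6$. Section 8 discusses related work and remaining problems, and Section 9 concludes. We assume familiarity with Datalog and with the Perron–Frobenius theorem.

## 2 Preliminaries

We write $I$ for the identity matrix, $J$ for a matrix of all ones, $\mathbf 1$ for a vector of all ones, and $\rho(M)$ for the spectral radius of $M$. We compute in $[0,\infty]$, with $0\cdot\infty=0$ and $x^*=\sum_{k\ge0}x^k$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants, which may depend on the circuit under discussion.

Every equation we consider has the vector form $x=c+Mx$. The entries of $c$ and $M$ are polynomials in the input variables with nonnegative coefficients, and $M$ vanishes at the zero input. The *least solution* is $\sum_k M^kc$. Sato's scale factors $\epsilon$ can be absorbed by rescaling inputs and outputs with $O(N^2)$ operations, so we omit them.

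We use one standard fact.

> **(PF)** If $M\ge0$ is irreducible and $c\ge0$ is finite and nonzero, then all entries of $\sum_kM^kc$ are finite when $\rho(M)<1$, and all are infinite when $\rho(M)\geq1$.

A *circuit* is an acyclic network whose sources are variables or finite nonnegative constants, and whose *gates* are binary sums, binary products and stars. An *input* gives each variable a finite nonnegative value. It is *positive* if all these values are positive. A gate lies *above* another gate or a source if it is reachable from it by a path, possibly of length zero. It *depends on* the variables that it lies above. All values are monotone in the input.

An *exact solver* outputs the least solution on every input. A *weak solver* has one output for each entry of the least solution, and on every input that output is finite if and only if the entry is. For example, a circuit that is always correct within some fixed factor is a weak solver.

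**Lemma 1**
A circuit that outputs the least solution on all sufficiently small inputs is an exact solver.

Proof: Give every gate a formal power series with coefficients in $[0,\infty]$, reading $f^*$ as $\sum_kf^k$. Nonnegative sums may be rearranged, so on every input the value of a gate is the sum of its series. The same holds for each entry of $\sum_kM^kc$, which is finite on small inputs. Two nonnegative power series that are finite and equal on all small inputs have the same coefficients. Q.E.D.

Thus an exact method gains nothing from assuming that $\epsilon$ is small.

On positive inputs, each gate is either always zero or always positive. A gate of the first kind is zero on all inputs, by monotonicity. We can remove such gates, and the constant $0$, using $x+0=x$ and $0^*=1$. This changes no remaining value, and we call the result *trim*. Induction along paths gives the following for a trim circuit at a positive input.

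- **(T1)** Every gate above an infinite gate is infinite.
- **(T2)** A finite gate is a smooth function near that input, and its derivative in each variable it depends on is positive.
- **(T3)** A gate tends to $\infty$ when a variable it depends on tends to $\infty$.

A circuit *fails* at an input if some star gate has an argument $\ge1$. It is a *stability test* for $M$ if it fails exactly at the inputs where $\rho(M)\ge1$.

**Lemma 2**
(i) A circuit that satisfies the definition of a stability test on positive inputs is a stability test.
(ii) Suppose that, on positive inputs, the outputs of a circuit are all finite if and only if $\rho(M)<1$. Then $M$ has a stability test with no more gates.

Proof: (i) The inputs where the circuit does not fail form a relatively open, downward closed set. So do the inputs where $\rho(M)<1$. Such a set is the downward closure of its positive members.

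(ii) Trim the circuit and delete the gates that no output lies above. By (T1), it now fails at a positive input if and only if some output is infinite. Apply (i). Q.E.D.

## 3 Circuits as sums of terms

Let $\Gamma$ be a circuit whose variables are divided into *loop variables* $a=(a_p)_{p\in V}$ and *edge variables* $e$. Throughout this section we assume that $\Gamma$ does not fail at $(a,0)$ for any $a\in[0,1)^V$.

We build a star-free circuit $\hat\Gamma$, whose gates and sources we call *nodes*. Each gate or source $h$ of $\Gamma$ yields a node $h^\circ$ with value $h(a,0)$, and a node $h^+$ that approximates $\Delta h=h(a,e)-h(a,0)$.

- For a constant or a loop variable, $h^\circ=h$ and $h^+=0$.
- For an edge variable, $h^\circ=0$ and $h^+=h$.
- For $h=f+g$, put $h^\circ=f^\circ+g^\circ$ and $h^+=f^++g^+$.
- For $h=fg$, put $h^\circ=f^\circ g^\circ$ and $h^+=f^\circ g^++f^+g^\circ+f^+g^+$.
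- For $h=f^*$, let $h^\circ$ be a new source $y_h$ with value $h(a,0)$. Put $T_h=y_hf^+$ and $h^+=y_hT_h$.

Each gate of $\Gamma$ yields at most four product nodes.

A *term* of a node is a tree obtained by unfolding $\hat\Gamma$ below that node, keeping one child of every sum and both children of every product. Its value is the product of its leaves. We discard terms that have the constant $0$ as a leaf. Every node is the sum of its finitely many terms, and every term of $h^+$ or $T_h$ contains an edge variable.

**Lemma 3**
Consider inputs with $a\in[0,1)^V$.
(i) If $\Gamma$ does not fail at an input, then $T_h<1$ there for every star gate $h$.
(ii) If $\Gamma$ fails at every input on a curve parametrized by $\delta\to0$, then some term of some $T_h$ does not tend to $0$ along the curve.

Proof: The increments $\Delta h$ of sums and products obey the same rules as $h^+$. For $h=f^*$ we have $1-f=(1-y_h\Delta f)/y_h$. So this gate fails if and only if $y_h\Delta f\ge1$, and otherwise
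$$\Delta h=\frac{y_h^2\,\Delta f}{1-y_h\Delta f}.\tag{1}$$

(i) By induction, $h^+\le\Delta h$ for all $h$. Hence $T_h\le y_h\Delta f<1$.

(ii) Suppose that every $T_h$ tends to $0$. We show by induction that, for small $\delta$, each gate $h$ is finite and $\Delta h=O(h^+)$. This is clear for sums and products. For a star, $y_h\Delta f=O(T_h)$ is eventually at most $1/2$, and (1) gives $\Delta h=O(y_h^2f^+)$. So $\Gamma$ does not fail for small $\delta$, a contradiction. Q.E.D.

Next we describe the new sources. Call a star gate $h=f^*$, and its source $y_h$, *singular* if $f(\mathbf 1,0)=1$. Set $e=0$ in $\Gamma$ and trim it. Let $K(h)$ be the set of $p$ such that $f$ then depends on $a_p$.

**Lemma 4**
On $[1/2,1)^V$ we have $y_h\asymp1$ if $h$ is not singular. If $h$ is singular, then $K(h)\ne\emptyset$ and
$$y_h\asymp 1\Big/\max_{p\in K(h)}(1-a_p).$$

Proof: The function $f(a,0)$ is the sum of a nonnegative power series and is below $1$ on $[0,1)^V$. So $f(\mathbf 1,0)\le1$ by monotone convergence. If this inequality is strict, then $y_h\asymp 1$.

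Otherwise $f(a,0)$ is not constant, so $K(h)\neq\emptyset$. By (T2), it is smooth on the compact cube $[1/2,1]^V$, with positive derivatives in the variables of $K(h)$. Therefore $1-f(a,0)\asymp\sum_{p\in K(h)}(1-a_p)$. Q.E.D.

A *family* $S$ is a curve of inputs, parametrized by $\delta\in(0,1)$, of the following form. Each loop variable is $1-\delta^x/2$ for some $x\ge0$. Each edge variable is a positive constant times a real power of $\delta$.

By Lemma 4, every term $t$ satisfies $t\asymp\delta^{\operatorname{ord}_S(t)}$ along $S$. Here the *order* $\operatorname{ord}_S(t)$ is the sum of the orders of the leaves of $t$. For a node $w$ that has terms, let $\operatorname{ord}_S(w)$ be their least order.

**Lemma 5**
Suppose that $\Gamma$ does not fail along $S$. Then every term $t$ of every $T_h$ has $\operatorname{ord}_S(t)\ge0$. If equality holds, then every subterm of $t$ rooted at a node $w$ has order $\operatorname{ord}_S(w)$.

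Proof: The first claim follows from Lemma 3(i). If a subterm at $w$ had larger order than $\operatorname{ord}_S(w)$, replacing it by a term of $w$ of least order would give a term of $T_h$ of negative order. Q.E.D.

## 4 Stability of a cyclic system

A small example shows the idea. Take a directed triangle with a loop at each vertex. Elimination ends by taking the star of
$$a_1+e_{12}\,a_2^*\,e_{23}\,a_3^*\,e_{31}.$$
The edges of the cycle are multiplied together with the stars of its loops. We show that every stability test must form such products, and that few cycles can share the work.

Fix $d,n\ge1$. Let $V$ be the disjoint union of sets $V_{r,i}$ of size $n$, where $1\le r\le d$ and $1\le i\le5$. The successor of the index $5$ is $1$. There is a loop variable $a_p$ for each $p\in V$, and an edge variable $e_{pq}$ for each $p\in V_{r,i}$ and $q\in V_{r,i+1}$.

The rows and columns of the matrix $M_d$ are the tuples $\bar p\in V_{1,i}\times\cdots\times V_{d,i}$, for $1\le i\le 5$. Its nonzero entries are
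$$(M_d)_{\bar p\bar p}=\prod_{r=1}^d a_{p_r},\qquad (M_d)_{\bar p\bar q}=\prod_{r=1}^d e_{p_rq_r},$$
where the index of $\bar q$ is the successor of that of $\bar p$. On positive inputs $M_d$ is irreducible.

**Theorem 1**
Every stability test for $M_d$ has at least $n^{2d+1}/4$ gates that lie above singular star gates.

Proof: Let $\Gamma$ be a stability test. It satisfies the assumption of Section 3.

*Step 1: counting leaves.* The *index* of a singular gate $h$ is the least $i$ such that $K(h)$ meets some $V_{r,i}$. For this $i$, the set $K(h)$ meets $V_{r,i}$ for every $r$.

To see this, suppose that $p\in K(h)\cap V_{r',i}$ and $K(h)\cap V_{r,i}=\emptyset$. Put $e=0$, put $a=0$ on $V_{r,i}$, make $a_p$ large, and set the other loop variables to $1/2$. Then $M_d$ is diagonal with entries below $1$. But $h$ fails by (T3), a contradiction.

For a term $t$ and a vertex $p\in V_{r,i}$, define three counts of leaves, with multiplicity:

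- $\operatorname{out}_p(t)$ counts the leaves $e_{pq}$;
- $\operatorname{in}_p(t)$ counts the leaves $e_{qp}$;
- $\operatorname{pol}_p(t)$ counts the singular leaves $y_h$ of index $i$ with $K(h)\cap V_{r,i}=\{p\}$.

Call $p$ *balanced* in $t$ if the three counts are equal.

*Step 2: stable families.* Define a family $S$ by
$$a_p=1-\delta^{2i}/2,\qquad e_{pq}=\delta^{2i/d}/(3n)\qquad(p\in V_{r,i}).$$
A row of index $i$ has sum at most $1-\delta^{2i}/2+\delta^{2i}/3<1$, so $\rho(M_d)<1$. By Lemma 4, a singular leaf of index $i$ has order $-2i$.

For each $p\in V_{r,i}$ we define two variants of $S$.

In $S'_p$, multiply the variables $e_{pq}$ by $\delta$ and the variables $e_{qp}$ by $\delta^{-1}$. This is a diagonal similarity of $M_d$, so $\rho(M_d)<1$.

In $S''_p$, multiply the variables $e_{pq}$ by $\delta$. Also put $a_q=1-\delta^{2i+1}/2$ for $q=p$ and for all $q\in V_{r',i}$ with $r'\ne r$. A row containing $p$ has sum at most $1-\delta^{2i+1}/2+\delta^{2i+1}/3$. Every other row obeys the earlier bound, because the loop variable of its $r$-th component is unchanged. So again $\rho(M_d)<1$.

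By Lemma 4 and Step 1, passing from $S$ to $S''_p$ lowers by one the order of the singular leaves counted by $\operatorname{pol}_p$. The other singular leaves keep their orders. Hence, for every term $t$,
$$
\begin{aligned}
\operatorname{ord}_{S'_p}(t)&=\operatorname{ord}_S(t)+\operatorname{out}_p(t)-\operatorname{in}_p(t),\\
\operatorname{ord}_{S''_p}(t)&=\operatorname{ord}_S(t)+\operatorname{out}_p(t)-\operatorname{pol}_p(t).
\end{aligned}\tag{2}
$$
For a node $w$ that has terms, let $U(w)$ be the set of $p$ for which $\operatorname{ord}_S(w)$, $\operatorname{ord}_{S'_p}(w)$ and $\operatorname{ord}_{S''_p}(w)$ are not all equal.

*Step 3: a balanced term for each pattern.* A *pattern* $P$ consists of one vertex $p_{r,i}$ from each $V_{r,i}$. It spans $d$ cycles of length five. Consider the following curve of inputs.

- The loop variables in $P$ are as in $S$, and the others are $1/2$.
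- The edge variables within $P$ are $e_{pq}=d\,\delta^{2i/d}$, where $p\in V_{r,i}$. The others are $0$.

The five tuples in $P$ give a principal submatrix of $M_d$ whose row sums are at least $1-d\delta^{2i}/2+d^d\delta^{2i}\ge1$. So $\Gamma$ fails along the curve. By Lemma 3(ii), some term $t$ of some $T_h$ does not tend to $0$. Its edge variables all lie within $P$.

Along the curve, a singular leaf $y_g$ with $K(g)\not\subseteq P$ has order $0$, which exceeds its order in $S$. Every other leaf of $t$ has the same order as in $S$. The order of $t$ along the curve is at most $0$, while $\operatorname{ord}_S(t)\ge0$ by Lemma 5. Therefore $\operatorname{ord}_S(t)=0$, and $K(g)\subseteq P$ for every singular leaf $y_g$ of $t$.

By Step 1, a singular leaf of $t$ of index $i$ is thus counted by $\operatorname{pol}_p$ exactly for $p=p_{1,i},\dots,p_{d,i}$.

Lemma 5 and (2) give $\operatorname{out}_p(t)\ge\operatorname{in}_p(t)$ and $\operatorname{out}_p(t)\ge\operatorname{pol}_p(t)$ for all $p$. On the other hand,
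$$\sum_p\big(\operatorname{out}_p(t)-\operatorname{in}_p(t)\big)=0,$$
$$\sum_{r,i}\sum_{p\in V_{r,i}}2i\,\big(\operatorname{out}_p(t)-\operatorname{pol}_p(t)\big)=d\cdot\operatorname{ord}_S(t)=0.$$
So every vertex is balanced in $t$, and $t$ has order $0$ in all the families of Step 2. Applying Lemma 5 and (2) to subterms, we conclude:

> If $s$ is a subterm of $t$ rooted at $w$, then the vertices that are not balanced in $s$ are exactly those of $U(w)$. In particular, $U(w)\subseteq P$.

*Step 4: a product with many unbalanced vertices.* A *block* is either a pair $\{p_{1,i},p_{1,i+1}\}$, or a set of four of the five vertices $p_{r,1},\dots,p_{r,5}$ for one $r\ge2$.

Let $s$ be a subterm of $t$, and suppose that all vertices of a block are balanced in $s$. The block is a path, so all the counts at its vertices have a common value. We call this the *value* of the block.

Any two balanced blocks have the same value. If both are pairs, each touches three of the five edges of the first cycle, so they touch a common edge. Otherwise they contain vertices with a common index $i$, and both values equal the number of singular leaves of index $i$ in $s$.

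Call $s$ *null* if it has no singular leaf, or if it has a balanced block of value $0$. In a null subterm, every balanced block has value $0$. Every leaf is null: for a singular leaf of index $i$, take a pair that avoids index $i$. The term $t$ is not null, because all its counts on $P$ are equal and it contains an edge variable.

Take a minimal subterm $s$ that is not null. It has a singular leaf. Its root is a product node $w=w_1w_2$, since a sum has the same leaves as its chosen child. Both factors are null. If a block avoided $U(w_1)\cup U(w_2)$, it would be balanced with value $0$ in both factors, and hence in $s$.

So $U(w_1)\cup U(w_2)$ meets every block. It must contain at least three vertices of the first cycle and at least two of each other cycle. This is at least $2d+1$ vertices of $P$.

*Step 5: counting patterns.* The set $U(w_1)\cup U(w_2)$ depends only on $w$. Hence one node is selected in Step 4 for at most $n^{5d-(2d+1)}$ of the $n^{5d}$ patterns, and at least $n^{2d+1}$ product nodes are selected. Each has a singular source below it, so it comes from a gate of $\Gamma$ above a singular star gate. One gate yields at most four product nodes. Q.E.D.

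## 5 The discrete Sylvester equation

For $d=1$, Theorem 1 gives a cubic number of gates above the singular stars. We now show that, in a Sylvester equation, this work must be repeated for every column.

From here to the end of Section 6, $\hat A$ denotes the matrix $M_1$, of order $5n$. We also put $\hat B=\operatorname{diag}(b_1,\dots,b_{5n})$, where the $b_v$ are new variables.

**Lemma 6**
Let $D$ be a matrix of polynomials with nonnegative coefficients and no zero column. A weak solver for either of the equations
$$Z=D+\hat AZ\hat B,\qquad Z=D+\tfrac12(\hat AZ+Z\hat B)\tag{3}$$
has at least $5n^4/4$ gates.

Proof: Column $v$ of $Z$ satisfies a system with matrix $b_v\hat A$ in the first case and $(\hat A+b_vI)/2$ in the second. By (PF) and Lemma 2, the solver yields a trim stability test $\Gamma$ for the direct sum of these matrices. In both cases:

- (a) $\Gamma$ does not fail if $\rho(\hat A)<1$ and all $b_v\le1$;
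- (b) $\Gamma$ does not fail if $\rho(\hat A)=1$ and all $b_v<1$;
- (c) $\Gamma$ fails if $\rho(\hat A)=1$ and some $b_v=1$.

Let $\Gamma_v$ be the subcircuit of gates that depend on no $b_u$ with $u\ne v$. We claim that $\Gamma_v$, with $b_v=1$, is a stability test for $\hat A$.

By (a), it does not fail when $\rho(\hat A)<1$. For the converse, Lemma 2(i) lets us restrict to positive inputs. By scaling and monotonicity, we may also assume $\rho(\hat A)=1$. Put $b_v=1$ and $b_u=1/2$ for $u\neq v$. By (c), $\Gamma$ fails. Take a failing star gate with no other failing gate below it. Its argument $f$ is finite and at least $1$.

Suppose that $f$ depends on some $b_u$ with $u\ne v$. By (T2), a slight increase of $b_u$ makes $f>1$. A sufficiently small decrease of $b_v$ then keeps $f>1$, contrary to (b). So the failing gate belongs to $\Gamma_v$, which proves the claim.

By Theorem 1, at least $n^3/4$ gates of $\Gamma_v$ lie above singular star gates of this test. A singular star gate has argument $1$ at $(a,e,b_v)=(\mathbf 1,0,1)$. By (b), its argument is below $1$ at $(\mathbf 1,0,1/2)$. So it depends on $b_v$.

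We have found $n^3/4$ gates that depend on $b_v$ and on no other $b_u$. These sets of gates are disjoint for the $5n$ values of $v$. Q.E.D.

In the reductions below we substitute variables or constants for inputs and discard outputs. This keeps a weak solver correct on the retained entries. Matrices of order less than $N$ are padded with zeros, and always $n=\Theta(N)$. The factors $1/2$ in (3) cost $O(N^2)$ extra gates. Eliminating an unknown by substitution only regroups a nonnegative series, so it preserves least solutions.

For upper bounds we use Kleene's algorithm. It computes $M^*=\sum_kM^k$, for a matrix of order $m$ over $[0,\infty]$, with $O(m^3)$ gates (Lehmann 1977).

**Theorem 2**
Every weak solver for the $N\times N$ equation $X=C+AXB$ has $\Omega(N^4)$ gates, even if $C=J$ and $B$ is diagonal. If $B$ is upper triangular, there is an exact solver with $O(N^4)$ gates.

Proof: The lower bound is Lemma 6. For the upper bound, compute the columns of $X$ in order by
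$$x_v=(B_{vv}A)^*\Big(c_v+A\sum_{u<v}B_{uv}x_u\Big).$$
Each column takes $O(N^3)$ gates. Q.E.D.

The lower bound covers the three examples that Sato reduces to a Sylvester equation, although each uses one relation more than once.

**Proposition 1**
Every weak solver for any of
$$X=R_1+R_1XR_3,\qquad X=R_1+R_1X^T,\qquad X=I+R_1XR_1^T$$
has $\Omega(N^4)$ gates.

These are the equations of the two-sided program, the transposed program and the same generation program, respectively.

Proof: For the first equation, put $R_1=\hat A$ and $R_3=\hat B$. For the other two, put
$$R_1=\begin{pmatrix}\hat A&0&\mathbf 1\\0&\hat B&\mathbf 1\\0&0&0\end{pmatrix}$$
and partition $X$ accordingly.

In the second equation, the last row and column of $X$ are those of $R_1$. So $X_{12}=J+\hat AX_{21}^T$ and $X_{21}=J+\hat BX_{12}^T$. This gives
$$X_{12}=J+\hat AJ+\hat AX_{12}\hat B.\tag{4}$$
In the third equation, the last row and column of $X$ are those of $I$. So $X_{12}=J+\hat AX_{12}\hat B$. Lemma 6 applies in each case. Q.E.D.

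## 6 Generalization

Sato's class $\mathcal C_{lin}$ consists of linear programs over binary predicates whose clause bodies are chains. Such a program is evaluated one layer of mutually recursive predicates at a time. A recursive layer gives a system
$$X_h=C_h+\sum_{c}L_c\,X_{j(c)}^{\sigma(c)}\,R_c\qquad(1\le h\le m).$$
Here $c$ ranges over the recursive clauses with head $h$, and $X^{\sigma(c)}$ is either $X$ or $X^T$. Draw an arc $h\to j(c)$ for each such clause. The resulting graph is strongly connected and has at least one arc.

We call the layer *generic* if the following hold.

- Each $C_h$ is zero or a matrix of variables, and some $C_h$ is nonzero.
- Each $L_c$ and $R_c$ is $I$ or a matrix of variables.
- There is no *copy clause*, that is, no $c$ with $L_c=R_c=I$.
- No variable occurs twice.

Longer chains of distinct input relations add nothing. For lower bounds, set all but one factor of a chain to $I$. For upper bounds, multiply the chain out with $O(N^3)$ gates.

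The layer is *tail recursive up to transposition* if replacing some unknowns by their transposes, and transposing their equations, puts every recursive term in the form $LX_j$.

**Theorem 3**
Fix a generic layer. If it is tail recursive up to transposition, its smallest exact solver has $\Theta(N^3)$ gates. Otherwise every weak solver has $\Omega(N^4)$ gates.

Proof: We first explain how to isolate one or two chosen cycles. Add to them a shortest path from their nodes to a node $h$ with $C_h\ne0$. Set that $C_h$ to $J$ and the other constant terms to zero. Remove every other arc by setting one of its variable matrices to zero. Set all remaining variable matrices to $I$ unless stated otherwise. The chosen cycles then receive the constant term $J$ at one node $g$, and no other constant term.

Call a simple cycle *odd* if it has an odd number of transpositions. Going once around any other simple cycle gives a term $LX_gR$. Call that cycle *mixed* if both $L$ and $R$ contain a variable matrix. These notions do not depend on the starting node, and transposing unknowns does not affect them.

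*Case 1: some simple cycle is mixed.* Isolate it and choose one matrix on each side so that $X_g=J+\hat AX_g\hat B$. Apply Lemma 6.

*Case 2: some simple cycle is odd.* Isolate it. After transposing $X_g$ if necessary, we can choose one of its matrices so that $X_g=J+QX_g^T$, where $Q=\operatorname{diag}(\hat A,\hat B)$. The upper right block of $X_g$ satisfies (4). Apply Lemma 6.

*Case 3: no simple cycle is odd or mixed.* Then every closed walk has an even number of transpositions. By strong connectivity, all walks from node $1$ to a given node have the same parity. Transposing the unknowns of odd parity removes all transpositions.

Every arc lies on a simple cycle. So every arc is now a *left* arc $LX_j$ or a *right* arc $X_jR$, and the arcs of a simple cycle are all of one kind.

Suppose that both kinds occur. Then some node $h$ is incident with both, so it lies on a left cycle and on a right cycle. These cycles have no other node in common. If they did, we could follow the right cycle from $h$ until it first meets the left cycle, and return along the left cycle. That would be a simple cycle with both kinds of arc.

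Isolate the two cycles. Put $\hat A/2$ on one left arc and $\hat B/2$ on one right arc. Then $X_h$ satisfies the second equation of (3), with $D$ equal to $J$, $\hat AJ/2$ or $J\hat B/2$. Apply Lemma 6.

If only one kind occurs, the layer is tail recursive up to transposition. This proves the second assertion.

For the first assertion, stack the unknowns into one equation $X=C+LX$, with $L$ of order $mN$. Computing $L^*C$ takes $O(N^3)$ gates. Conversely, isolating a cycle gives $X_g=J+\hat AX_g$. This needs $\Omega(N^3)$ gates by (PF), Lemma 2 and Theorem 1. Q.E.D.

## 7 Systems beyond one Sylvester equation

### 7.1 Two recursive clauses

Consider the following program in $\mathcal C_{lin}$.
$$
\begin{aligned}
r(x,z)&\leftarrow c(x,z)\\
r(x,z)&\leftarrow a_0(x,y)\wedge r(y,w)\wedge b_0(z,w)\\
r(x,z)&\leftarrow a_1(x,y)\wedge r(y,w)\wedge b_1(z,w)
\end{aligned}
$$
Its equation is
$$X=C+A_0XB_0^T+A_1XB_1^T.\tag{5}$$
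Naming the last term as a second unknown makes (5) a pair of mutually recursive Sylvester equations, the case left open by Sato.

**Theorem 4**
Every weak solver for (5) has at least $\lfloor N/5\rfloor^5/4$ gates. This holds even if $C=J$, the matrices $A_0$ and $B_0$ are diagonal, and only one entry of $X$ is required.

Proof: Let $n=\lfloor N/5\rfloor$ and use the variables of $M_2$. Index the rows of $X$ by $\bigcup_iV_{1,i}$ and its columns by $\bigcup_iV_{2,i}$, with the required entry in $V_{1,1}\times V_{2,1}$.

Let $A_0$ and $B_0$ be the diagonal matrices of loop variables for $r=1$ and $r=2$, respectively. Let $A_1$ and $B_1$ be the corresponding matrices of edge variables. The entries of $X$ in $\bigcup_iV_{1,i}\times V_{2,i}$ then satisfy $x=\mathbf 1+M_2x$. By (PF) and Lemma 2, the solver yields a stability test for $M_2$. Apply Theorem 1. Q.E.D.

The same substitution works for any fixed arity $d$. Two clauses
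$$r(x_1,\dots,x_d)\leftarrow s_{j1}(x_1,y_1)\wedge\cdots\wedge s_{jd}(x_d,y_d)\wedge r(y_1,\dots,y_d)\qquad(j=0,1),$$
together with a base clause, embed $M_d$. Their weak solvers therefore need $\Omega(N^{2d+1})$ gates.

### 7.2 A clause that is not a chain

If we keep binary predicates but drop the chain condition, elimination on the vectorized system becomes optimal. The clause
$$r(x,z)\leftarrow s_0(x,z)\wedge s_1(x,y)\wedge s_2(z,w)\wedge s_3(x,w)\wedge s_4(z,y)\wedge r(y,w),$$
together with a base clause, gives
$$X_{xz}=C_{xz}+\sum_{y,w}(S_0)_{xz}(S_1)_{xy}(S_2)_{zw}(S_3)_{xw}(S_4)_{zy}X_{yw}.\tag{6}$$

**Theorem 5**
The smallest weak solver and the smallest exact solver for (6) both have $\Theta(N^6)$ gates.

Proof: Kleene's algorithm on the $N^2$ unknowns gives the upper bound.

For the lower bound, take six disjoint sets $V_{r,i}$ of size $n=\lfloor N/6\rfloor$, where $r\in\{1,2\}$ and $i\in\mathbb Z_3$. Introduce one edge variable for each unordered pair of vertices from different sets. There are no loop variables. Place the edge variables as follows, with zeros elsewhere and $C=J$:

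- $S_0$ on $V_{1,i}\times V_{2,i}$;
- $S_1$ on $V_{1,i}\times V_{1,i+1}$, and $S_2$ on $V_{2,i}\times V_{2,i+1}$;
- $S_3$ on $V_{1,i}\times V_{2,i+1}$, and $S_4$ on $V_{2,i}\times V_{1,i+1}$.

The entries in $\bigcup_iV_{1,i}\times V_{2,i}$ satisfy $x=\mathbf 1+Mx$, where $M$ is irreducible on positive inputs. So a weak solver yields a stability test $\Gamma$ for $M$.

When all variables equal $1/(2n)$, the row sums of $M$ are below $1$. Fix a vertex $p$ and two of the other five sets, $W$ and $W'$. Multiply the variables joining $p$ to $W$ by $\delta$, and those joining $p$ to $W'$ by $\delta^{-1}$. In a closed walk of $M$, each visit to a pair containing $p$ uses one variable joining $p$ to each of the other five sets. So the weights of all closed walks are unchanged, and hence so is $\rho(M)$.

Call $p$ *balanced* in a term if the term has equally many leaves joining $p$ to each of the other five sets. Apply Lemma 5 to the families just defined, using both orders of $W$ and $W'$. It shows that every vertex is balanced in every term of every $T_h$. It also shows that the unbalanced vertices of a subterm rooted at a node $w$ form a set $U(w)$ that depends only on $w$.

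Choose a set $P$ with one vertex from each of the six sets. Give its fifteen variables the value $1$ and all others the value $0$. Then $\rho(M)=1$. Lemma 3(ii), applied to a constant curve, gives a term $t$ of some $T_h$ that uses only these fifteen variables. By balance, they all have the same positive multiplicity in $t$.

In a subterm of $t$, the five variables at a balanced vertex of $P$ have a common multiplicity. Any two balanced vertices of $P$ share a variable, so they give the same multiplicity. Call the subterm *null* if some vertex of $P$ is balanced with multiplicity $0$.

Leaves are null and $t$ is not. A minimal subterm that is not null is therefore rooted at a product node $w_1w_2$ with two null factors. No vertex of $P$ is balanced in both factors, for otherwise the product would be null. Hence $U(w_1)\cup U(w_2)=P$. Different choices of $P$ thus give different product nodes, and $\Gamma$ has at least $n^6/4$ gates. Q.E.D.

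## 8 Related work and discussion

The equations and program classes studied here are those of Sato (2017). Cubic Sylvester solvers go back to Bartels and Stewart (1972). De Terán et al. (2019) extend them to coupled systems with two unknown terms per equation. Xue, Xu and Li (2012) study entrywise accuracy for Sylvester equations with $M$-matrix structure, which is the numerical reason to avoid cancellation.

With subtraction, a nonsingular instance of (5) can be solved by the randomized method of Wiedemann (1986) using $O(N^2)$ matrix products. With fast matrix multiplication this is $O(N^{4.38})$ field operations. So Theorems 2 and 4 both give polynomial gaps between algorithms with and without cancellation.

Our model is the closed semiring model of Lehmann (1977), over the nonnegative reals. A circuit that is correct over all commutative $\omega$-continuous semirings is correct over $[0,\infty]$. Our bounds therefore apply to circuits with stars for the provenance series of Green, Karvounarakis and Tannen (2007). Fan, Koutris and Roy (2025) study Datalog circuits over absorptive semirings. Frisk et al. (2026) prove a lower bound for relaxation algorithms over stable semirings. In those settings geometric series terminate, so the poles that we use do not arise. We know of no earlier supercubic lower bound for Sylvester equations in the model with stars.

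Several ingredients of our proofs are borrowed. Exchanging subterms and counting the monomials served by one product is the method of Schnorr (1976) and Jerrum and Snir (1982). Theorem 5 is essentially the monotone bound for cliques, transferred to stability tests by Lemma 3. Komarath, Pandey and Rahul (2022) relate the monotone complexity of pattern polynomials to treewidth, and our blocks form a bramble in the sense of Seymour and Thomas (1993). That nested cycles force nested stars goes back to Eggan (1963). What we add is the use of pole orders to supply edges of the pattern that are absent from the input, and the direct sum argument of Lemma 6.

Some problems remain. We have not closed the gap between $N^4$ and $N^6$ for a general Sylvester equation, nor that between $N^5$ and $N^6$ for (5). Theorem 3 does not classify layers with repeated relations or copy clauses.

Our proofs also do not cover circuits that are correct only on $0$–$1$ matrices, or circuits with general division. Division can make subtraction-free computation exponentially shorter (Fomin, Grigoriev and Koshevoy 2016).

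Finally, the least Herbrand model of a fixed linear chain program can be found combinatorially in $O(N^3)$ time (Yannakakis 1990). The extra cost shown here belongs to the numerical equations, whose solutions carry more information than the model does.

## 9 Conclusion

We proved that direct solvers using only sums, products and stars of nonnegative reals cannot extend cubic linear algebraic Datalog evaluation much beyond tail recursion. For generic layers, tail recursion up to transposition is the exact boundary. One discrete Sylvester equation needs $\Omega(N^4)$ operations, which is tight in the triangular case. Two two-sided recursive clauses need $\Omega(N^5)$. For one binary clause outside the chain class, the $O(N^6)$ cost of vectorization is optimal.
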